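# How Wide Must a Random Network Be? Path Overlap and the Kernel Duality at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Frostig and Singer attached a kernel to every feed-forward architecture and showed that a wide random network approximates it. The width they require is quadratic in the depth for the ReLU and exponential for bounded smooth activations.

We determine the width that ReLU networks need, up to a universal constant, for each architecture separately. The governing quantity is the expected number of nodes shared by two random paths through the architecture, and it can stay bounded while the depth grows. We also answer their question of whether the exponential dependence can be removed. For a normalized Lipschitz activation $\sigma$, polynomial width suffices if and only if $|\mathbb E[Z\sigma(Z)\sigma'(Z)]|\le1$, where $Z$ is standard normal. If every layer is normalized, width linear in the depth, up to a logarithmic factor, suffices for all such activations.

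## 1 Introduction

A randomly initialized network is usually studied through its infinite-width kernel. Daniely, Frostig and Singer [10] developed this view for arbitrary architectures. They describe an architecture by a directed acyclic graph, called a skeleton, and show that a random realization of the skeleton approximates a compositional kernel. Training the last layer then competes with every bounded-norm function in the kernel's space.

How much this says about a real network depends on the width at which it starts to hold. For bounded smooth activations, their bound is polynomial only at logarithmic depth, and they ask whether this restriction is necessary. For the ReLU their bound is quadratic in the depth. Both bounds see only the depth and size of the graph, so they cannot explain why one wiring should tolerate more depth than another.

Our main result replaces the depth by the correct quantity. Start two independent random walks at a node and let them descend to the inputs. The *overlap* $\mathrm{ov}(\mathcal S)$ of a skeleton is the expected number of hidden nodes that they share, maximized over the starting node. For every ReLU skeleton, the least width at which each node's kernel is $\epsilon$-accurate with probability $1-\delta$ is

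$$\Theta\!\left(\frac{\mathrm{ov}(\mathcal S)\,\log(1/\delta)}{\epsilon^2}\right).$$

The constants are universal. Depth, size and input dimension play no further role.

For general activations the difficulty is that the kernel recursion can multiply an error by a constant factor at every layer. It is, however, a holomorphic map from a polydisc to the disc, so it never expands the hyperbolic metric. We show that sampling errors are small in the same metric. What remains is the stability of the norm of the representation, and a single number decides it.

Some consequences follow.

- A fully connected ReLU network of depth $D$ needs width of order $D$. A convolutional skeleton without weight sharing needs order $\sqrt D$ channels in one dimension, $\log D$ in two, and a constant in three.
- Every ReLU skeleton can be rewired, without changing its kernel, so that constant width per node suffices.
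- For all five sigmoids listed in [10], the exponential bound drops to a quadratic one. For $\tanh$, quadratic dependence is necessary.
- For GELU, SiLU and some bounded activations, the initialization of [10] does require exponential width.
- Normalizing each layer removes this obstruction.

## 2 Related work

**Width versus depth.** To our knowledge, the bounds of [10] are still the best ones that cover arbitrary skeletons. They underlie Daniely's analysis of SGD [9] and are the general bounds quoted in work on kernel shaping [20, 23].

More is known for particular architectures. For fully connected ReLU networks, Hanin and Rolnick [14] showed that the sum of reciprocal widths controls the fluctuations of the norm; see also [13]. Buchanan, Gilboa and Wright [4] obtained kernel concentration for these networks at width nearly linear in the depth. Littwin, Galanti and Wolf [19] computed variances of diagonal kernel entries for residual and densely connected networks, and found that skip connections can remove the dependence on depth. Chen et al. [6] studied general graphs at infinite width. Theorem 1 below treats every graph and every pair of inputs, with matching tail bounds.

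**Signal propagation.** The variance and correlation recursions, and the ordered and chaotic phases, come from Poole et al. [21]. Our parameter $\lambda$ is the parallel susceptibility of Roberts, Yaida and Hanin [22], where its role in the stability of norms is explained. Finite-width expansions for fully connected networks appear in [12, 22]. The new point is that stability of the norms is *sufficient* for a polynomial bound. This holds for every skeleton and for arbitrarily close inputs, even in the chaotic phase.

**Techniques.** The squared norm of a ReLU representation is the partition function of a directed polymer on the skeleton. In that literature, controlling second moments by path intersections is classical [3, 7], and general graphs are treated in [8]. The scales $\sqrt D$ and $\log D$ correspond to the intermediate disorder regimes of [1, 5]. Our lower bound uses a change of measure in the spirit of [2, 17]. The off-diagonal kernel obeys a nonlinear recursion and needs a different argument.

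Dual activations are read as generating functions in [18]. The coordinate $\operatorname{artanh}\rho$ is Fisher's transformation of the sample correlation [11].

## 3 Setting

**Notation.** Throughout, $Z$ is a standard normal variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $[x]_+=\max(x,0)$. The positive constants $c,C$ may change from line to line. They are universal in statements about rectifiers, and elsewhere depend only on the activations.

**Activations.** An *activation* is a non-constant Lipschitz function $\sigma$, scaled so that $\mathbb E\sigma(Z)^2=1$. A *rectifier* is an activation proportional to $\max(z,\ell z)$ with $0\le \ell\le1$. Rectifiers include the ReLU, the leaky ReLU and the identity. Let
$$R_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$
The *dual* of $\sigma$ is $\hat\sigma(\rho)=\mathbb E\,\sigma(X)\sigma(Y)$ for $(X,Y)\sim N(0,R_\rho)$.

**Skeletons.** An input is a sequence $\mathbf x=(\mathbf x^1,\dots,\mathbf x^n)$ of unit vectors in $\mathbb R^d$. A *skeleton* $\mathcal S$ is a finite directed acyclic graph with one source for each input coordinate. Every other node $v$ is called *internal*. It carries an activation $\sigma_v$ and a probability vector $P(v,\cdot)$ on its incoming neighbors. One internal node is the output.

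We write $|\mathcal S|$ for the number of internal nodes. The depth of a node is the length of the longest path leading to it, and $D$ is the largest depth. In [10] the vectors $P(v,\cdot)$ are uniform. Allowing general weights also covers bias terms, since a bias is an edge from a constant input coordinate.

**Kernels.** For an input node set $\kappa_i(\mathbf x,\mathbf x')=\langle \mathbf x^i,\mathbf x'^i\rangle$. For an internal node set
$$\kappa_v=\hat\sigma_v\Big(\sum_uP(v,u)\,\kappa_u\Big).$$

**Random networks.** Give each internal node a width $r_v$. Let $\Psi_i(\mathbf x)=\mathbf x^i$ at the inputs, and let
$$\Psi_v(\mathbf x)=\frac1{\sqrt{r_v}}\;\sigma_v\Big(\sum_u\sqrt{P(v,u)}\;W_{vu}\Psi_u(\mathbf x)\Big)\in\mathbb R^{r_v},$$
where the matrices $\mathbf w=(W_{vu})$ have independent standard normal entries. For uniform $P$ and a common width $r$, this is the normalized representation of [10]. As there, weights are not shared.

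The *empirical kernel* is $\kappa_{v,\mathbf w}(\mathbf x,\mathbf x')=\langle\Psi_v(\mathbf x),\Psi_v(\mathbf x')\rangle$. We measure its accuracy by
$$\mathrm{fail}(\epsilon)=\max_v\,\sup_{\mathbf x,\mathbf x'}\ \Pr\big(|\kappa_{v,\mathbf w}(\mathbf x,\mathbf x')-\kappa_v(\mathbf x,\mathbf x')|\ge\epsilon\big).$$

## 4 The overlap of a skeleton

The weights $P$ define a random walk, which steps from $v$ to $u$ with probability $P(v,u)$ and stops at an input. Let $G(v,u)$ be the probability that the walk started at $v$ visits $u$, so that $G(v,v)=1$. Sums involving $G$ range over internal nodes.

**Definition 1.** The *overlap* of a skeleton and the *energy* of its realization are
$$\mathrm{ov}(\mathcal S)=\max_v\sum_uG(v,u)^2,\qquad \mathcal E=\max_v\sum_u\frac{G(v,u)^2}{r_u}.$$

We have $\sum_uG(v,u)\le D$, and hence $1\le\mathrm{ov}(\mathcal S)\le D$. Also $\mathcal E\ge1/r_u$ for every $u$. For a common width, $\mathcal E=\mathrm{ov}(\mathcal S)/r$.

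**Example 1.** All weights here are uniform.

- *Towers.* A chain of $D$ fully connected layers has overlap $D$.
- *Short skip connections.* If each layer reads the previous two, the walk visits one of any two consecutive layers. The overlap is still of order $D$.
- *Dense connections.* Suppose layer $v$ reads layers $0,\dots,v-1$, where $0$ is the input. Then $G(v,u)=1/(u+1)$ for $u<v$, and the overlap is at most $\pi^2/6$.
- *Convolutions.* Let node $(j,z)$, with $z\in\mathbb Z^k$, read the nodes $(j-1,z+e)$ for $e\in\{-1,0,1\}^k$. Keep the nodes that feed the output $(D,0)$. By the local limit theorem, two walks are at the same node after $j$ steps with probability of order $(j+1)^{-k/2}$. The overlap is therefore of order $\sqrt D$, $\log D$ and $1$ for $k=1,2,3$.

The overlap is a property of the wiring rather than of the kernel.

**Proposition 1.** For every skeleton $\mathcal S$ there is a skeleton with the same output kernel, the same depth, at most $2D|\mathcal S|$ internal nodes, at most twice the in-degree, and overlap at most $3$.

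*Proof.* Let $M$ be the power of two with $D\le M<2D$. Replace each internal node $v$ by copies $(v,i)$ for $i\in\mathbb Z_M$, wired as in a de Bruijn graph. For internal $u$, the node $(v,i)$ reads $(u,2i)$ and $(u,2i+1)$, each with weight $P(v,u)/2$. Edges from inputs keep their weights. By induction, every copy of $v$ has kernel $\kappa_v$.

Fix a starting copy. After $j$ steps the second coordinate is uniform on $\min(2^j,M)$ values, independently of the first. Let $p_j(u)$ be the probability that the original walk is at $u$ after $j$ steps. Each copy of $u$ is then visited with probability at most $\sum_jp_j(u)/\min(2^j,M)$, and these probabilities sum to at most $1$ over the copies. Hence the overlap is at most $\sum_{j<D}1/\min(2^j,M)\le3$. ∎

## 5 Main results

Our first theorem characterizes the duality for rectifier networks. The slopes may differ from node to node. It therefore covers the nearly linear rectifiers of [23], which keep the kernel of a very deep network from degenerating.

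**Theorem 1.** For every skeleton with rectifier activations, all widths, and all $0<\epsilon\le1/8$,
$$c\,\exp\!\big(-C\epsilon^2/\mathcal E\big)\ \le\ \mathrm{fail}(\epsilon)\ \le\ C\exp\!\big(-c\,\epsilon^2/\mathcal E\big).$$
In particular, for $\delta$ below a universal constant, the least common width with $\mathrm{fail}(\epsilon)\le\delta$ is $\Theta(\mathrm{ov}(\mathcal S)\log(1/\delta)/\epsilon^2)$.

The lower bound holds for every $\mathbf x=\mathbf x'$, at any node that attains the maximum in Definition 1. For towers, dense skeletons and convolutional skeletons, the output is such a node.

From now on all nodes have a common width $r$, and $0<\epsilon,\delta\le1/2$. For an activation $\sigma$ define
$$V(q)=\mathbb E\,\sigma(\sqrt q\,Z)^2,\qquad \lambda=V'(1)=\mathbb E[Z\sigma(Z)\sigma'(Z)].$$

**Theorem 2.** Consider skeletons in which every activation equals $\sigma$.

1. If $|\lambda|<1$ and $r\ge CD^2\log(2|\mathcal S|/\delta)/\epsilon^2$, then $\mathrm{fail}(\epsilon)\le\delta$.
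2. If $|\lambda|=1$, the same holds with $D^3$ in place of $D^2$.
3. If $|\lambda|>1$ and $r\le\lambda^{2D}$, then the tower of depth $D$ has $\mathrm{fail}(c)\ge c$.

The criterion is easy to check. Suppose $\sigma$ is a constant plus an odd increasing function $\sigma_0$ that is strictly concave on $(0,\infty)$. Then $0<z\sigma_0'(z)<\sigma_0(z)$ for $z>0$, so $0<\lambda<\mathbb E\sigma_0(Z)^2\le1$. This covers the logistic function, $\mathrm{erf}$, $\tanh$, $\arctan$ and $z/\sqrt{1+z^2}$.

GELU and SiLU are proportional to $zs(z)$, with $s$ increasing and $s'$ even. For them, $\lambda-1$ is a positive multiple of $\mathbb E[Z^3s(Z)s'(Z)]>0$. The activation proportional to $1-\cos z$ has $\lambda\approx1.33$. It is bounded with bounded derivatives, so the exponential dependence in [10] cannot be removed under the hypotheses made there.

The quadratic dependence in the first case cannot be improved in general.

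**Theorem 3.** Let $\sigma$ be proportional to $\tanh$, and let $d\ge2$. For every $D\ge2$ there is a skeleton of depth $D+1$ and size $O(D\log D)$ such that $\mathrm{fail}(c)\ge c\exp(-Cr/D^2)$ for all $r$.

Call a network *normalized* if each $\Psi_v(\mathbf x)$ is divided by its Euclidean norm before it is used. A zero vector is replaced by a fixed unit vector. This is a form of layer normalization, and we compare it with the same kernels $\kappa_v$.

**Theorem 4.** Fix any finite set of activations. Every normalized network that uses them has $\mathrm{fail}(\epsilon)\le\delta$ once $r\ge CD\log(2|\mathcal S|/\delta)/\epsilon^2$.

### 5.1 From kernels to function spaces

Let $\mathcal H^R_{\mathcal S}$ and $\mathcal H^R_{\mathbf w}$ be the balls of radius $R$ in the spaces of the output's compositional and empirical kernels. The second consists of the functions obtained by choosing a last layer of norm at most $R$.

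Fix an $L$-Lipschitz loss and a data distribution. As in [10], one class *$\epsilon$-approximates* another if it matches the expected loss of each function in the other up to an additive $\epsilon$.

**Theorem 5.** Let $\eta=(\epsilon/LR)^2\le1/2$, and assume one of the following.

- The activations are rectifiers and $r\ge C\,\mathrm{ov}(\mathcal S)\log(2/\delta)/\eta^2$.
- All activations equal a bounded $\sigma$ with $|\lambda|<1$, and $r\ge CD^2\log(2|\mathcal S|/(\delta\eta))/\eta^2$.
- The network is normalized as in Theorem 4, and $r\ge CD\log(2|\mathcal S|/(\delta\eta))/\eta^2$.

Then, with probability at least $1-\delta$, each of $\mathcal H^R_{\mathbf w}$ and $\mathcal H^R_{\mathcal S}$ $\epsilon$-approximates the other.

## 6 Mathematical background

**Dual activations.** The following facts are from [10]. We have $\hat\sigma(\rho)=\sum_n\beta_n\rho^n$, where the $\beta_n$ are the squared Hermite coefficients of $\sigma$ and sum to $1$. Duality commutes with differentiation, so
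$$\chi:=\hat\sigma'(1)=\mathbb E\,\sigma'(Z)^2<\infty.$$
For the ReLU, $\hat\sigma'(\rho)=1-\arccos(\rho)/\pi$. Splitting a rectifier into multiples of $z$ and $|z|$ then gives
$$\hat\sigma(\rho)=\rho+\alpha F(1-\rho),\qquad F(y)=\frac1\pi\int_0^y\arccos(1-s)\,ds,\tag{1}$$
where $\alpha=(1-\ell)^2/(1+\ell^2)\in[0,1]$. On $[0,2]$, the function $F$ is convex and $c\sqrt y\le F'(y)\le\min(1,C\sqrt y)$.

**Concentration.** A product of two sub-Gaussian variables is sub-exponential. If $Y_i$ are independent, centered, and have sub-exponential norm at most $1$, Bernstein's inequality gives
$$\Big\|\sum_it_iY_i\Big\|_p\le C\big(\sqrt p\,\|t\|_2+p\,\|t\|_\infty\big),\qquad p\ge2.\tag{2}$$
We also use the standard converse for averages. An average of $r$ copies of a bounded non-constant variable exceeds its mean by $t$ with probability at least $ce^{-Crt^2}$, for all $0\le t\le t_0$. Here the constants depend on the variable.

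**Decoupling.** Let $\xi_1,\dots,\xi_N$ be adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_N$, draw $\xi_1',\dots,\xi_N'$ independently, with $\xi_i'$ drawn from the conditional law of $\xi_i$ given $\mathcal F_{i-1}$. Hitczenko [15] proved that
$$\Big\|\sum_i\xi_i\Big\|_p\le C\Big\|\sum_i\xi_i'\Big\|_p\tag{3}$$
for all $p\ge1$, with $C$ independent of $p$.

**Gaussian densities.** Let $\Lambda$ be the density of $N(0,\Sigma)$ with respect to $N(0,\Sigma_0)$. If the eigenvalues $s_i$ of $\Sigma_0^{-1}\Sigma$ lie in $(0,2)$, direct integration gives
$$\mathbb E_{N(0,\Sigma_0)}\Lambda^2=\prod_i\big(1-(s_i-1)^2\big)^{-1/2}.\tag{4}$$

**The Schwarz–Pick lemma.** A holomorphic self-map of the open unit disc $\mathbb D$ does not expand the hyperbolic metric [16]. On $(-1,1)$ this metric is
$$\mathrm{dist}(\rho,\rho')=|\operatorname{artanh}\rho-\operatorname{artanh}\rho'|\ \ge\ |\rho-\rho'|.$$

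## 7 Proofs

### 7.1 Noise on a skeleton

Fix $\mathbf x,\mathbf x'$, and let
$$K_v=\begin{pmatrix}a_v&k_v\\k_v&b_v\end{pmatrix}$$
be the Gram matrix of $\Psi_v(\mathbf x)$ and $\Psi_v(\mathbf x')$. The error is $e_v=k_v-\kappa_v$, and it vanishes at the inputs. For any quantity $f$ indexed by nodes, write $\bar f_v=\sum_uP(v,u)f_u$. Put $\rho_v=\bar\kappa_v$.

We reveal the weights one node at a time, in order of depth. The *past* of $v$ is everything revealed before $v$, and $\mathbb E_v$ denotes expectation given the past. Given the past, the pairs of pre-activations of the $r_v$ neurons of $v$ are independent with law $N(0,\bar K_v)$.

We say that an adapted sequence $(\xi_v)$ is *noise of scale* $(T_v)$ if two conditions hold. First, $T_v\ge0$ is determined by the past. Second, given the past, $\xi_v$ is an average of $r_v$ independent centered variables of sub-exponential norm at most $CT_v$.

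**Lemma 1.** Let $(\xi_u)$ be noise of scale $(T_u)$, and let $2\le p\le\min_ur_u$. Then
$$\Big\|\sum_u\xi_u\Big\|_p\le C\sqrt p\ \Big\|\Big(\sum_uT_u^2/r_u\Big)^{1/2}\Big\|_p.$$
In particular, for deterministic coefficients with $|H(u)|\le G(v,u)$,
$$\Big\|\sum_uH(u)\xi_u\Big\|_p\le C\sqrt{p\,\mathcal E}\ \max_u\|T_u\|_p.\tag{5}$$

*Proof.* Apply (3), and then apply (2) conditionally on the weights. The second term of (2) is absorbed by the first because $p/r_u\le\sqrt{p/r_u}$. For (5), use the triangle inequality in $L^{p/2}$. ∎

The next lemma lets a nonlinearity disturb the recursion at every node without any accumulation, provided it also damps errors at a comparable rate.

**Lemma 2.** Let $\theta_v\in[0,1]$ be deterministic, and let $\xi,T,p$ be as in Lemma 1. Suppose random variables $f_v$ vanish at the inputs and satisfy
$$f_v\le(1-\theta_v)\bar f_v+\theta_vs_v+\xi_v$$
at the internal nodes. Then
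$$\|[f_v]_+\|_p\le\max_u\|s_u\|_p+C\sqrt{p\,\mathcal E}\,\max_u\|T_u\|_p.$$

*Proof.* Run the walk from $v$, and kill it at each visited internal node $u$ with probability $\theta_u$. Let $H(u)\le G(v,u)$ be the probability that it arrives at $u$ alive. Iterating the inequality gives
$$f_v\le\sum_uH(u)\theta_us_u+\sum_uH(u)\xi_u.$$
The walk is killed at most once, so $\sum_uH(u)\theta_u\le1$. Apply (5) to the second sum. ∎

### 7.2 Proof of Theorem 1: the upper bound

Let $p\ge2$, put $\eta=\sqrt{p\,\mathcal E}$, and assume that $\eta$ is below a small universal constant. Then $2p\le\min_ur_u$. We prove that
$$\|e_v\|_p\le C\eta\qquad\text{for every }v.\tag{6}$$
The tail bound follows from Markov's inequality with $p=c\epsilon^2/\mathcal E$. If this value is below $2$, the tail bound is trivial.

**The norms.** Rectifiers are positively homogeneous, so $a_v=\bar a_v+\xi_v$ with noise of scale $\bar a_v$. Thus $a_v-1=\sum_uG(v,u)\xi_u$. By (5), the finite number $A=\max_v\|a_v-1\|_{2p}$ satisfies $A\le C\eta(1+A)$. Hence $A\le C\eta$, and the same holds for $b_v$.

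The number $t_v=(\bar a_v\bar b_v)^{1/2}$ lies between $\bar a_v$ and $\bar b_v$. Therefore
$$\|t_v-1\|_{2p}\le C\eta.\tag{7}$$

**The error recursion.** Fix an internal node and drop its index where possible. Put $y=1-\rho$ and $\tilde y=1-\bar k/t$, both in $[0,2]$. If $t=0$, then $\bar k=0$ and we set $\tilde y=y$. Homogeneity and (1) give $\mathbb E_vk_v=\bar k+\alpha tF(\tilde y)$. Hence
$$e_v=\bar e+\alpha\big(tF(\tilde y)-F(y)\big)+\xi_v,\tag{8}$$
with noise of scale $t$. We will use the identities
$$t(\tilde y-y)=\rho(t-1)-\bar e,\qquad t\tilde y-y=(t-1)-\bar e.\tag{9}$$

Lemma 2 requires deterministic damping rates. We obtain them from a tangent of $F$ for one side of the error, and from a chord of $F$ for the other.

**The negative part.** By convexity, (9), and $F(y)\le2F'(y)$,
$$tF(\tilde y)-F(y)\ \ge\ (t-1)F(y)+F'(y)\big(\rho(t-1)-\bar e\big)\ \ge\ -F'(y)\,\bar e-3F'(y)|t-1|.$$
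So $-e_v$ satisfies the hypothesis of Lemma 2 with $\theta=\alpha F'(y)$ and $s=3|t-1|$. By (7), $\|[-e_v]_+\|_{2p}\le C\eta$ at all nodes. Consequently
$$U:=|t-1|+[-\bar e]_+\quad\text{satisfies}\quad\|U\|_{2p}\le C\eta.\tag{10}$$

**The positive part.** We distinguish two cases according to the deterministic number $y$.

Suppose $y\le\eta$. Since $\mathbb E_vk_v\le t$ and $\kappa_v\ge\rho\ge1-\eta$, we have $e_v\le U+\eta+\xi_v$. We take $\theta=1$ and $s=U+\eta$.

Suppose $y>\eta$. Let $h=F(y)/y$, so that $c\sqrt y\le h\le1$, and let $z=[\tilde y-y]_+$. Then
$$F(\tilde y)\le h\tilde y+C\big(\sqrt y\,z+z^{3/2}\big).$$
For $\tilde y\le y$ this is convexity. For $\tilde y>y$ it follows from $F(\tilde y)\le F(y)+zF'(y+z)$.

By (9), $tz\le U$. Moreover $z\le4U$. Indeed, if $t\ge1/2$ then $z\le2U$, while if $t<1/2$ then $U\ge1/2$ and $z\le2$. Using (9) again,
$$tF(\tilde y)-F(y)\ \le\ h\big((t-1)-\bar e\big)+C\big(\sqrt y\,U+U^{3/2}\big)\ \le\ -h\bar e+Ch\big(U+U^{3/2}\eta^{-1/2}\big).$$
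In view of (8), we take $\theta=\alpha h$ and $s=C(U+U^{3/2}\eta^{-1/2})$.

In both cases (10) gives $\|s\|_p\le C\eta$. Lemma 2 yields $\|[e_v]_+\|_p\le C\eta$, which completes the proof of (6). ∎

### 7.3 Proof of Theorem 1: the lower bound

Let $v$ attain the maximum in the definition of $\mathcal E$. The family $(a_u)$ has the law of the solution of
$$a_u=\bar a_u\,\omega_u,\qquad \omega_u=\frac1{r_u}\sum_{i=1}^{r_u}\sigma_u(g_{u,i})^2,$$
where the $g_{u,i}$ are independent standard normals. Let $\pi$ be the set of internal nodes visited by the walk from $v$. Then
$$a_v=\mathbb E_\pi\prod_{u\in\pi}\omega_u.\tag{11}$$

Let $B$ be a large constant, and set
$$\mu=\min\big(\tfrac14,\ 2\epsilon+B\sqrt{\mathcal E}\big),\qquad \tau_u=\frac{\mu\,G(v,u)}{r_u\,\mathcal E}\le\frac14 .$$
Let $Q$ be the measure under which each $g_{u,i}$ has variance $e^{-\tau_u}$. By (4), its density $\Lambda$ satisfies
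$$\mathbb E\Lambda^2\le\exp\Big(\sum_ur_u\tau_u^2\Big)=\exp(\mu^2/\mathcal E).$$

Under $Q$, the path $\pi$ in (11) receives an extra factor $e^{-Y}$, where $Y=\sum_{u\in\pi}\tau_u$. We have $\mathbb E_\pi Y=\mu$. By Cauchy–Schwarz and the definition of $\mathcal E$, every $u$ satisfies $\sum_{u'}G(u,u')\tau_{u'}\le\mu$. The Markov property then gives
$$\mathbb E_\pi Y^2\le2\sum_uG(v,u)\tau_u\sum_{u'}G(u,u')\tau_{u'}\le2\mu^2.$$
It follows that
$$\mathbb E_Qa_v=\mathbb E_\pi e^{-Y}\le1-\mu+\mu^2\le1-\tfrac34\mu .$$

We claim that the event $\mathcal A=\{a_v\le1-\mu/2\}$ has $Q(\mathcal A)\ge1/14$. If $\mu=1/4$, this is Markov's inequality. Otherwise $\mathcal E\le\mu^2/B^2$. The products in (11) have nonnegative covariances, so multiplying them by factors in $[0,1]$ can only reduce the variance. By (6), $\mathrm{Var}_Q(a_v)\le C\mathcal E$. Chebyshev's inequality now proves the claim when $B$ is large.

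Finally, $\mu\ge2\epsilon$, and Cauchy–Schwarz gives
$$\Pr(a_v\le1-\epsilon)\ \ge\ \frac{Q(\mathcal A)^2}{\mathbb E\Lambda^2}\ \ge\ \frac1{196}\exp\!\big(-2B^2-8\epsilon^2/\mathcal E\big).\qquad∎$$

### 7.4 Errors in the hyperbolic metric

An activation is non-constant, so $|\hat\sigma(z)|\le\hat\sigma(|z|)<1$ on $\mathbb D$. Any part of the kernel recursion is therefore a holomorphic map from a polydisc into $\mathbb D$.

**Lemma 3.** Let $\Phi:\mathbb D^N\to\mathbb D$ be holomorphic and real at real points. Put $f(s)=\operatorname{artanh}\Phi(\tanh s_1,\dots,\tanh s_N)$. For all $s,y\in\mathbb R^N$, with a universal $C$,
$$\|\nabla f(s)\|_1\le1,\qquad |f(s+y)-f(s)-\langle\nabla f(s),y\rangle|\le C\|y\|_\infty^2.$$

*Proof.* The function $\tanh$ maps the strip $|\mathrm{Im}\,z|<\pi/4$ conformally onto $\mathbb D$. For $\|y\|_\infty\le1$, the function $g(z)=f(s+zy)$ maps this strip into itself and is real on $\mathbb R$. The Schwarz–Pick lemma gives $|g'|\le1$ on $\mathbb R$. Since $\mathrm{Im}\,g$ is harmonic and bounded by $\pi/4$, interior derivative estimates give $|g''|\le C$ on $\mathbb R$. Both claims follow. ∎

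Next we show that sampling errors shrink near $\rho=\pm1$ as fast as this metric requires. Write $\Sigma\approx_\eta R$ if $(1-\eta)R\preceq\Sigma\preceq(1+\eta)R$.

**Lemma 4.** Let $|\rho|<1$, $\kappa=\hat\sigma(\rho)$, and $\Sigma\approx_\eta R_\rho$ with $\eta\le1/2$. For $(X,Y)\sim N(0,\Sigma)$, define $\zeta=(\zeta_+,\zeta_-)$ by
$$\zeta_\pm=\frac{\sigma(X)\pm\sigma(Y)}{\sqrt{2(1\pm\kappa)}}.$$
Then $\zeta_\pm$ have sub-Gaussian norm at most $C$, and $\|\mathbb E\zeta\zeta^\top-I\|\le C\eta$.

*Proof.* We have $\mathrm{Var}(X\pm Y)\le3(1\pm\rho)$ and $1\pm\kappa=\sum_n\beta_n(1\pm\rho^n)$. For odd $n$, $1\pm\rho^n\ge(1\pm\rho)/2$. For even $n\ge2$, $1-\rho^n\ge1-|\rho|$. The first claim follows from four cases.

- If $\sigma$ is not even, then $1-\kappa\ge c(1-\rho)$ and $|\sigma(X)-\sigma(Y)|\le C|X-Y|$.
- If $\sigma$ is even, then $1-\kappa\ge c(1-|\rho|)$ and $|\sigma(X)-\sigma(Y)|\le C\min(|X-Y|,|X+Y|)$.
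- If $\sigma$ is not odd, then $1+\kappa\ge c$ and $|\sigma(X)+\sigma(Y)|\le C(1+|X|+|Y|)$.
- If $\sigma$ is odd, then $1+\kappa\ge(1+\rho)/2$ and $|\sigma(X)+\sigma(Y)|\le C|X+Y|$.

When $\Sigma=R_\rho$ we have $\mathbb E\zeta\zeta^\top=I$. By (4), the density of $N(0,\Sigma)$ with respect to $N(0,R_\rho)$ satisfies $\mathbb E(\Lambda-1)^2\le2\eta^2$. Cauchy–Schwarz gives the second claim. ∎

We apply this at a node $v$ with $\bar K_v\approx_\eta R_\rho$, where $\rho$ is determined by the past. Let $\Delta$ be the average of $\zeta\zeta^\top-I$ over the neurons of $v$. Put $q_v=(a_v+b_v)/2$ and $m_v=(a_v-b_v)/2$. Then
$$q_v\pm k_v=(1\pm\kappa)(1+\Delta_{\pm\pm}),\qquad m_v=\sqrt{1-\kappa^2}\;\Delta_{+-}.\tag{12}$$
By Lemma 4, $\|\mathbb E_v\Delta\|\le C\eta$, and the entries of $\Delta-\mathbb E_v\Delta$ are noise of scale $1$.

### 7.5 Proofs of the upper bounds in Theorems 2 and 4

Put $\gamma=\sqrt{\log(2|\mathcal S|/\delta)/r}$. By (2) and a union bound, any fixed number of noise sequences of scale $1$ are bounded by $C\gamma$ at all nodes, except with probability $\delta/4$. When a noise bound requires a condition on the past, we multiply the noise by the indicator of that condition.

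We may assume that all input correlations $\langle\mathbf x^i,\mathbf x'^i\rangle$ lie in $(-1,1)$. To see this, generate the pre-activations by applying $\bar K_v^{1/2}$ to fixed Gaussian vectors. This defines the Gram matrices for any correlations in $[-1,1]$, continuously in them, and our bounds are uniform. In a normalized network, continuity fails only if some node outputs zero. That event has probability at most $2|\mathcal S|e^{-cr}$, which is negligible here.

**Proof of Theorem 2, parts 1 and 2.** Let $\eta=C_0\gamma$ if $|\lambda|<1$, and $\eta=C_0\sqrt D\,\gamma$ if $|\lambda|=1$, where $C_0$ is large. By enlarging the constant in the assumption on $r$, we can make $D\eta/\epsilon$ as small as we wish. It suffices to show that $|e_v|\le CD\eta$ for all $v$.

*Step 1: the norms.* We show that $|a_v-1|,|b_v-1|\le\eta$ for all $v$. The function $V$ is smooth on $(0,\infty)$. So whenever $|\bar a_v-1|\le1/2$,
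$$a_v-1=\lambda(\bar a_v-1)+O\big((\bar a_v-1)^2\big)+\xi_v,\tag{13}$$
with noise of scale $1$.

If $|\lambda|<1$, induction gives $|a_v-1|\le|\lambda|\eta+C\eta^2+C\gamma\le\eta$.

If $|\lambda|=1$, unroll (13). The resulting coefficients $H(v,u)$ are deterministic and satisfy $|H(v,u)|\le G(v,u)$. Apply (5) with $p$ of order $\log(2|\mathcal S|/\delta)$. Except with probability $\delta/4$, all the sums $\sum_uH(v,u)\xi_u$, for both inputs, are at most $\eta/2$ in absolute value. Induction gives $|a_v-1|\le\eta/2+CD\eta^2\le\eta$. The argument for $b_v$ is identical.

*Step 2: the case $\chi\le1$.* Let $t_v=(\bar a_v\bar b_v)^{1/2}$. Since $\sigma$ is Lipschitz,
$$|\mathbb E_vk_v-\hat\sigma(\bar k_v/t_v)|\le C\eta.$$
Also $|\bar k_v/t_v-\bar k_v|\le\eta$, and $\hat\sigma$ is $1$-Lipschitz on $[-1,1]$. Hence $|e_v|\le|\bar e_v|+C\eta$, and so $|e_v|\le CD\eta$.

*Step 3: the case $\chi>1$.* Put $\tilde\kappa_v=k_v/q_v$ and $\tilde\rho_v=\sum_uP(v,u)\tilde\kappa_u$. For a large constant $A$, we prove by induction that
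$$|\tilde\kappa_v|<1\qquad\text{and}\qquad|m_v|\le A\eta\sqrt{1-\tilde\kappa_v^2}.\tag{14}$$
This holds at the inputs, where $m_v=0$. The constants $C$ in this step do not depend on $A$.

Suppose (14) holds at every incoming neighbor $u$ of $v$. In the basis $(1,\pm1)/\sqrt2$, the matrix $R_{\tilde\kappa_u}^{-1/2}K_uR_{\tilde\kappa_u}^{-1/2}$ has diagonal entries $q_u$ and off-diagonal entries $m_u/\sqrt{1-\tilde\kappa_u^2}$. Hence $K_u\approx_{2A\eta}R_{\tilde\kappa_u}$. Averaging gives $\bar K_v\approx_{2A\eta}R_{\tilde\rho_v}$.

So (12) holds with $\kappa=\hat\sigma(\tilde\rho_v)$ and $\|\Delta\|\le CA\eta$. In particular $|\tilde\kappa_v|<1$. Since $\operatorname{artanh}\tilde\kappa_v=\frac12\log\frac{q_v+k_v}{q_v-k_v}$, we get
$$\mathrm{dist}(\tilde\kappa_v,\kappa)\le CA\eta,\qquad\text{and hence}\qquad 1-\kappa^2\le e^{CA\eta}(1-\tilde\kappa_v^2).\tag{15}$$

It remains to bound $m_v$. Recall that $|\hat\sigma(\rho)|\le\hat\sigma(|\rho|)<1$ for $|\rho|<1$. Also $(1-\hat\sigma(\rho)^2)/(1-\rho^2)\to\chi>1$ as $\rho\uparrow1$. So there are constants $\nu>0$ and $\theta<1$ such that
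$$1-\hat\sigma(\rho)^2\le\nu\quad\Longrightarrow\quad1-\rho^2\le\theta^2\big(1-\hat\sigma(\rho)^2\big).$$

If $1-\kappa^2>\nu$, then (14) follows from $|m_v|\le\eta$ and (15), provided $A\ge2/\sqrt\nu$.

Otherwise, use $\mathbb E_vm_v=(V(\bar a_v)-V(\bar b_v))/2$. Since $|\lambda|\le1$, this is at most $(1+C\eta)|\bar m_v|$ in absolute value. Concavity of $\sqrt{1-x^2}$ gives $|\bar m_v|\le A\eta\sqrt{1-\tilde\rho_v^2}$. Adding the noise in (12),
$$|m_v|\le\big((1+C\eta)\,\theta A\eta+C\gamma\big)\sqrt{1-\kappa^2}.$$
Together with (15), this gives (14) when $A$ is large and $\eta$ is then small enough. The induction is complete.

Finally, (15) and Lemma 3 give
$$\mathrm{dist}(\tilde\kappa_v,\kappa_v)\le CA\eta+\max_u\mathrm{dist}(\tilde\kappa_u,\kappa_u),$$
where $u$ ranges over the incoming neighbors of $v$. Hence $|e_v|\le\eta+CAD\eta$. ∎

**Proof of Theorem 4.** Now the Gram matrix passed on by $v$ is exactly $R_{\tilde\kappa_v}$, where $\tilde\kappa_v=k_v/\sqrt{a_vb_v}$ is computed from the Gram matrix before normalization. With $\tilde\rho_v=\sum_uP(v,u)\tilde\kappa_u$, the pre-activation covariance is exactly $R_{\tilde\rho_v}$. So (12) holds with $\kappa=\hat\sigma_v(\tilde\rho_v)$, $\mathbb E_v\Delta=0$ and $\|\Delta\|\le C\gamma$.

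Since $\sqrt{a_vb_v}=\sqrt{q_v^2-m_v^2}=q_v-O(m_v^2)$, equation (12) gives
$$\sqrt{a_vb_v}\pm k_v=(1\pm\kappa)\big(1+\Delta_{\pm\pm}+O(\gamma^2)\big).$$
Thus $|\tilde\kappa_v|<1$ by induction, and
$$y_v:=\operatorname{artanh}\tilde\kappa_v-\operatorname{artanh}\hat\sigma_v(\tilde\rho_v)=\xi_v+O(\gamma^2),$$
where $\xi_v=(\Delta_{++}-\Delta_{--})/2$ is noise of scale $1$.

Fix a node $o$. Assign the empirical values $\tilde\kappa_v$ to all nodes of depth at most $j$, and run the kernel recursion from there. Let $S_j$ be the $\operatorname{artanh}$ of the resulting value at $o$. Then $S_0=\operatorname{artanh}\kappa_o$ and $S_D=\operatorname{artanh}\tilde\kappa_o$.

Passing from $S_{j-1}$ to $S_j$ shifts the hyperbolic coordinate of each node $v$ of depth $j$ by $y_v$. By Lemma 3,
$$S_j-S_{j-1}=\sum_{v\text{ of depth }j}h_v\,\xi_v+O(\gamma^2),\qquad\sum_{v\text{ of depth }j}|h_v|\le1,$$
where the $h_v$ are determined by the nodes of smaller depth. We set them to zero if one of those nodes has $|\tilde\kappa_u|=1$. In all cases $\sum_vh_v^2\le D$.

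Lemma 1 and a union bound over $o$ give $|S_D-S_0|\le C\sqrt D\,\gamma+CD\gamma^2$. This is at most $\epsilon/2$ under the assumption on $r$. ∎

### 7.6 Proofs of the remaining lower bounds

**Proof of Theorem 2, part 3.** Number the nodes of the tower $1,\dots,D$, and put $x_i=a_i-1$ and $h_i=|\lambda|^i/\sqrt r$. Let $\xi_i$ be the noise in (13), set to zero when $|x_{i-1}|>1/2$. Define
$$M_i=\sqrt r\sum_{l\le i}\lambda^{-l}\xi_l.$$
For $r\ge4$, this martingale has $\|M_i\|_4\le C$ by Lemma 1. Its first increment gives $\mathbb EM_i^2\ge\lambda^{-2}\mathrm{Var}(\sigma(Z)^2)>0$. By the Paley–Zygmund and Doob inequalities, there are constants $c_1,B>0$ such that for each $j\ge1$, with probability at least $c_1$,
$$|M_j|\ge c_1\qquad\text{and}\qquad\max_{i\le j}|M_i|\le B.$$

Let $h<1$ be a small constant, and let $j$ be the largest integer with $h_j\le h$. Then $j\le D$, and $j\ge1$ unless $r$ is bounded by a constant. On the event above, (13) and induction on $i\le j$ give
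$$|x_i|\le2Bh_i,\qquad\Big|x_i-\frac{\lambda^iM_i}{\sqrt r}\Big|\le C\sum_{l<i}|\lambda|^{i-1-l}x_l^2\le CB^2h_i^2.$$
For $h$ small enough, it follows that $|x_j|\ge c_1h_j/2\ge c_1h/(2|\lambda|)$.

For the finitely many remaining widths, $a_1$ is a non-constant random variable, so it suffices to decrease $c$. ∎

**Proof of Theorem 3.** The idea is to let a single sampling error influence every layer.

*The skeleton.* Since $\sigma$ is odd and nonlinear, $\chi=\sum_nn\beta_n>1$. Fix $\beta>0$ with $\Gamma=(1-\beta)\chi>1$. There are two inputs. Layer $0$ is the first input, and a *hub* node reads the second. Layers $1,\dots,D-1$ have $M=\lceil\log(2D)\rceil$ nodes each, and layer $D$ has one node. Each node of layer $j$ gives weight $\beta$ to the hub and spreads weight $1-\beta$ evenly over layer $j-1$.

*The kernel.* Take inputs that agree in the second coordinate and have correlation $1-s\Gamma^{-D}$ in the first, where $s$ is a small constant. Let $1-y_j$ be the kernel at layer $j$. Since $\hat\sigma''(1)<\infty$,
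$$\Gamma y_{j-1}(1-Cy_{j-1})\le y_j\le\Gamma y_{j-1}.$$
Hence $y_D\ge s/2$ when $s$ is small.

*The event.* Put $t=C_1(1/D+1/\sqrt r)$ with $C_1$ large. If $t$ exceeds a small constant $t_0$, the hub itself has error at least $t_0$ with probability at least $ce^{-Crt^2}$, and we are done. Otherwise, condition on $a_{\mathrm{hub}}\ge1+t$. This has probability at least $ce^{-Crt^2}\ge c'e^{-C'r/D^2}$.

Let $a_j,b_j,\tilde y_j$ be the averages of $a_v$, $b_v$ and $q_v-k_v$ over layer $j$. Let $\mathbb E_j$ denote expectation given the hub and the earlier layers. Given these, the neurons of layer $j$ are independent and identically distributed. By Bernstein's inequality and the choice of $M$, with conditional probability at least $1/2$, every layer satisfies
$$a_j\ge V(\bar a_j)-\frac C{\sqrt r},\qquad b_j\ge V(\bar b_j)-\frac C{\sqrt r},\qquad\tilde y_j\le\mathbb E_j\tilde y_j+\frac{C\tilde y_{j-1}}{\sqrt r}.$$
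The function $V$ is increasing and $V'(1)>0$. For large $C_1$, induction therefore gives $a_j,b_j\ge1$ and $\bar a_j,\bar b_j\ge1+\beta t$.

*The empirical kernel.* Let $(X,Y)$ be the pre-activations of a neuron in layer $j$, and put $X_z=zX+(1-z)Y$ for $z\in[0,1]$. Then $\frac12\mathbb E_j(X-Y)^2=(1-\beta)\tilde y_{j-1}$ and $\mathrm{Var}(X_z)\ge1+\beta t-\tilde y_{j-1}$.

The function $\sigma'(x)^2$ decreases in $|x|$, while $\mathbb E_j[(X-Y)^2\mid X_z]$ is nondecreasing in $|X_z|$. Jensen's inequality and Chebyshev's association inequality give
$$\mathbb E_j\tilde y_j=\tfrac12\mathbb E_j(\sigma(X)-\sigma(Y))^2\le(1-\beta)\,\tilde y_{j-1}\int_0^1\mathbb E_j\sigma'(X_z)^2\,dz.$$
The map $q\mapsto\mathbb E\sigma'(\sqrt qZ)^2$ is smooth and decreasing. At $q=1$ it has value $\chi$ and a negative derivative. Hence, for large $C_1$ and $\tilde y_{j-1}\le1/2$,
$$\tilde y_j\le\Gamma\,\tilde y_{j-1}\exp(-ct+C\tilde y_{j-1}),$$
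with $c,C$ independent of $C_1$.

For small $s$, induction gives $\tilde y_j\le2s\Gamma^{j-D}e^{-ctj}$. Thus $\tilde y_D\le2se^{-cC_1}\le s/4$, whereas $y_D\ge s/2$. One of the three entries of the output's Gram matrix is therefore off by at least $s/8$. So one of the three corresponding input pairs fails with at least a third of the probability of our event. ∎

### 7.7 Proof of Theorem 5

Let $\mathsf T$ and $\mathsf T_{\mathbf w}$ be the integral operators of the two kernels on $L^2$ of the input distribution. We claim that $\|\mathsf T-\mathsf T_{\mathbf w}\|_{\mathrm{HS}}\le\eta$ with probability at least $1-\delta$.

In the first case, (6) and Minkowski's integral inequality bound the $L^p$ norm of this quantity by $C\sqrt{p\,\mathcal E}$. Take $p=\max(2,\log(1/\delta))$ and apply Markov's inequality.

In the other two cases both kernels are bounded. Apply Theorem 2 or 4 with accuracy $c\eta$ and failure probability $c\delta\eta^2$. By Markov's inequality, with probability at least $1-\delta$ the inaccurate pairs have measure at most $c\eta^2$. This proves the claim.

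As a subset of $L^2$, the ball $\mathcal H^R_{\mathcal S}$ is $\{\mathsf T^{1/2}g:\|g\|\le R\}$, and likewise for $\mathcal H^R_{\mathbf w}$. Positive operators satisfy $\|\mathsf T^{1/2}-\mathsf T_{\mathbf w}^{1/2}\|\le\|\mathsf T-\mathsf T_{\mathbf w}\|^{1/2}$. So each function in either ball is within $R\sqrt\eta=\epsilon/L$ of a function in the other. Their expected losses differ by at most $\epsilon$. ∎

## 8 Discussion

**The role of architecture.** For rectifiers, an architecture tolerates depth exactly to the extent that its paths avoid each other. The energy can be computed from the graph before any network is built, and its terms $G(v,u)^2/r_u$ show where extra width is useful. Proposition 1 gives one use. At fixed accuracy, a tower of depth $D$ needs order $D^2$ weights per hidden layer, whereas its rewiring realizes the same kernel with order $D$.

**The role of the activation.** Skip connections never push the width needed by a rectifier network above order $D$. With $\tanh$ they can push it to $D^2$, because a change in scale alters the rate at which nearby inputs separate. This gives a quantitative form to the suggestion in [10] that positive homogeneity makes the ReLU robust. Theorem 4 shows that normalization gives the linear dependence to every activation.

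**Limitations.** Our results concern the initial representation and the training of the last layer. The savings for convolutional skeletons rely on independent weights. With weight sharing, a convolutional network acts as a tower on an input whose coordinates are all equal, and so needs width of order $D$. The quantity $\mathrm{fail}$ also asks for accuracy at every node. If the node of largest energy is rarely visited, the output alone may be accurate at a smaller width.

**Future work.** We have not proved that the exponent $3$ in Theorem 2, or the linear dependence in Theorem 4, is optimal. It would be interesting to have an analogue of Theorem 1 for sigmoids, with a sharp answer for each skeleton. A further question is which graph parameter plays the role of the overlap once all layers are trained.
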